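# A Short Proof of Asymptotic Normality for the Transfer Learning Sufficiency Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features learned from a large source sample are often used to fit a high dimensional model on a small target sample. Lin, Gao, Wang and Wang proposed a test of whether such features are sufficient, and their main theorem states that the test statistic is asymptotically standard normal under the null hypothesis. We give a short, self-contained proof of this theorem. The statistic is a quadratic form in fitted residuals, whose matrix has bounded Frobenius norm and vanishing spectral norm. These two bounds remove the estimation error, justify the variance estimator, and yield the normal limit. The original requirement $n^2p/N\to0$ is relaxed to $np/N\to0$, where $n$ and $N$ are the target and source sample sizes and $p$ is the dimension.

**KEYWORDS:** High Dimensional Testing; Lindeberg's Method; Logistic Regression; Quadratic Form; Transfer Learning Sufficiency

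## 1. INTRODUCTION

A target sample is often too small for the number of covariates it carries. A common remedy is to learn a few features from a much larger source sample and to regress the target response on those features alone. One then wants to know whether any predictive information has been lost. Lin et al. (2023) call the transfer *sufficient* if none has. They test this hypothesis through the sample covariances between the fitted residuals and the original covariates. Their main result (Theorem 5) gives the limiting null distribution of the statistic, and their Theorem 6 allows its variance to be estimated. All numbering and comparisons below refer to the arXiv version of that paper.

Statistics of this type are well known in high dimensional testing. Lan et al. (2014) use one for linear regression. Chen and Guo (2014) treat generalized linear models with nuisance parameters, assuming a factor structure for the covariates and a rate for the nuisance estimator. For the statistic built from the true residuals, the normal limit follows from Corollary 2.6 of Xu et al. (2014). The sufficiency test poses a further difficulty, because its residuals come from two successive likelihood fits.

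The only proof we know that covers both fits is the original one. It expands the source likelihood to third order and derives a linear representation of the target estimator. It then compares estimated and oracle hat matrices, and bounds the fourth moment of the Gram matrix over six index patterns. A martingale central limit theorem gives normality, and a Hoeffding decomposition handles the variance estimator.

Our proof needs none of these steps. Write the statistic as $\widehat\varepsilon^\top A\widehat\varepsilon$, where $\widehat\varepsilon$ estimates the residual vector $\varepsilon$ and $A$ depends only on the target covariates. The delicate term is $(\widehat\varepsilon-\varepsilon)^\top A\varepsilon$, for which the Cauchy–Schwarz inequality gives only $O_p(1)$. However, $\widehat\varepsilon-\varepsilon$ lies within $o_p(1)$ of a subspace of bounded dimension that does not depend on the responses. Since $A$ has a small spectral norm, $A\varepsilon$ is almost orthogonal to that subspace. Hence we need only the convergence rates of the two estimators, and a single lemma supplies both. The same spectral bound then controls the variance estimator and the normal approximation.

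The individual tools are classical. The lemma combines localization by concavity (Hjort and Pollard, 1993) with the Hessian comparison of Bach (2010). The normal approximation is the replacement method of Lindeberg (1922), as used for polynomials by Rotar' (1979) and for related statistics by Xu et al. (2014). General limit theorems for quadratic forms are given by de Jong (1987) and Götze and Tikhomirov (1999). Our contribution is the reduction that makes elementary versions of these tools enough, and we prove those versions in full.

Section 2 sets up the model and states the results. Section 3 closes with some remarks. The proofs are in Appendices A and B.

## 2. THE MODEL AND THE SUFFICIENCY TEST

### 2.1. The Source and Target Models

The source sample consists of $N$ independent and identically distributed (i.i.d.) pairs $(X_i^*,Y_i^*)\in\mathbb R^p\times\{0,\dots,K\}$ with

$$
\pi_{ik}=P(Y_i^*=k\mid X_i^*)=\frac{\exp(X_i^{*\top}\beta_k)}{1+\sum_{j=1}^K\exp(X_i^{*\top}\beta_j)},\qquad 1\le k\le K.
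$$

Put $\mathbb B=(\beta_1,\dots,\beta_K)$, $\pi_i=(\pi_{i1},\dots,\pi_{iK})^\top$ and $W_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^\top$. The target sample consists of $n$ i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$ with $P(Y_i=1\mid X_i)=g(X_i^\top\theta)$, where $g(x)=e^x/(1+e^x)$. The null hypothesis of sufficiency is

$$
H_0:\ \theta=\mathbb B\gamma\quad\text{for some }\gamma\in\mathbb R^K.
$$

Under $H_0$, the response depends on $X_i$ only through the feature $Z_i=\mathbb B^\top X_i$.

Let $\widehat{\mathbb B}$ maximize the source likelihood, and set $\widehat Z_i=\widehat{\mathbb B}^\top X_i$. Let $\widehat\gamma$ maximize the working log-likelihood

$$
\mathcal L_n(b)=\sum_{i=1}^n\Big[Y_i\widehat Z_i^\top b-\log\{1+\exp(\widehat Z_i^\top b)\}\Big].
$$

The true and fitted residuals are $\varepsilon_i=Y_i-g(X_i^\top\theta)$ and $\widehat\varepsilon_i=Y_i-g(\widehat Z_i^\top\widehat\gamma)$. Both lie in $[-1,1]$. Write $\Sigma_\gamma=E(\varepsilon_i^2X_iX_i^\top)$ and $I(\gamma)=\mathbb B^\top\Sigma_\gamma\mathbb B$.

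Let $\mathbb X$, $\mathbb Z$ and $\widehat{\mathbb Z}$ be the matrices with rows $X_i^\top$, $Z_i^\top$ and $\widehat Z_i^\top$. Given $\mathbb X$, the $\varepsilon_i$ are independent and centered, with variances $w_i=g'(X_i^\top\theta)\le1$. Put $\mathbb W=\operatorname{diag}(w_1,\dots,w_n)$.

### 2.2. The Fitted Residuals

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $V$, the bound $\|V\|_{\psi_2}\le\kappa$ means that $E\exp\{(u^\top V)^2/\kappa^2\}\le2$ for every unit vector $u$. Limits are taken as $N\to\infty$, and $c$ and $\kappa$ are positive constants. We use the following conditions.

- **(A1)** $p\to\infty$, $p=O(n)$ and $np/N\to0$.
- **(A2)** $\|X_i\|_{\psi_2}\le\kappa$ and $\|X_i^*\|_{\psi_2}\le\kappa$.
- **(A3)** $\lambda_{\min}[E\{W_i\otimes(X_i^*X_i^{*\top})\}]\ge c$ and $\lambda_{\min}(\Sigma_\gamma)\ge c$.
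- **(A4)** $E\|Z_i\|^4=O(1)$ and $E(X_1^\top X_2)^4=O(p^2)$.

Each is implied by the corresponding condition (C1)–(C4) of Lin et al. (2023). In particular, (A1) follows from their (C1), which requires $p\to\infty$, $p=O(n)$ and $n^2\log N/N\to0$. Their additional assumption $n^2p/N\to0$ is not needed.

We keep the standing conventions of that paper. As in its Appendix A, $K$ and $\kappa$ do not grow. As in Step 1.2 of its Appendix B, $\gamma$ is bounded and $\lambda_{\min}\{I(\gamma)\}\ge c$. We do not require the two samples to be independent. If they are, the convention on $I(\gamma)$ can be dropped from Theorem 2; see the remark in Appendix A.

**Theorem 1.** *Suppose that (A1)–(A4) and $H_0$ hold.*

*(1) Both estimators exist with probability tending to one, and $\|\widehat{\mathbb B}-\mathbb B\|_F=O_p(\sqrt{p/N})$ and $\|\widehat\gamma-\gamma\|=O_p(n^{-1/2})$.*

*(2) There is a subspace $\mathcal V\subset\mathbb R^n$ of dimension at most $K$, determined by $\mathbb X$, such that*

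$$
\widehat\varepsilon=\varepsilon+v+r,\qquad v\in\mathcal V,\qquad \|v\|=O_p(1),\qquad \|r\|=o_p(1). \tag{2.1}
$$

Appendix A proves Theorem 1. The decomposition (2.1) is all that we need to know about the two fits.

### 2.3. The Null Distribution of the Test Statistic

Lin et al. (2023) define a centralized statistic and a trace estimator by

$$
T_2=\frac1{n^2}\sum_{i\ne j}\widehat\varepsilon_i\widehat\varepsilon_jX_i^\top X_j,
\qquad
\widehat{\operatorname{tr}(\Sigma_\gamma^2)}=\frac1{n^2}\sum_{i\ne j}\widehat\varepsilon_i^2\widehat\varepsilon_j^2(X_i^\top X_j)^2.
$$

Their standardized statistic is $T_3=nT_2/\{2\operatorname{tr}(\Sigma_\gamma^2)\}^{1/2}$. Its computable version $T_4$ uses the estimated trace instead. With $\mathbb D_X=\operatorname{diag}(\|X_1\|^2,\dots,\|X_n\|^2)$, we have

$$
T_3=\widehat\varepsilon^\top A\widehat\varepsilon,
\qquad
A=(a_{ij})=\frac{\mathbb X\mathbb X^\top-\mathbb D_X}{n\{2\operatorname{tr}(\Sigma_\gamma^2)\}^{1/2}}. \tag{2.2}
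$$

**Theorem 2.** *Suppose that (A1)–(A4) and $H_0$ hold. Then*

$$
T_3\xrightarrow{d}N(0,1),\qquad
\widehat{\operatorname{tr}(\Sigma_\gamma^2)}\big/\operatorname{tr}(\Sigma_\gamma^2)\xrightarrow{p}1,\qquad
T_4\xrightarrow{d}N(0,1).
$$

Appendix B proves Theorem 2, which contains Theorems 5 and 6 of Lin et al. (2023). Thus the test that rejects when $T_4$ exceeds the upper $\alpha$ quantile of $N(0,1)$ has asymptotic size $\alpha$. When $p$ is proportional to $n$, it suffices that $N/n^2\to\infty$, whereas the original theorem requires $N/n^3\to\infty$.

## 3. CONCLUDING REMARKS

We have derived the null distribution of the sufficiency test from the decomposition (2.1) and two norm bounds on $A$. The source model enters only through $\|\widehat{\mathbb B}-\mathbb B\|=o_p(n^{-1/2})$, so Theorem 2 holds for any source estimator with this accuracy. Two questions are left for further work. First, a smaller source sample may suffice when the two samples are independent. Second, applications with many source classes call for a theory in which $K$ diverges.

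## APPENDIX

### Appendix A. Proof of Theorem 1

**Step 1. Sub-Gaussian bounds.** Let $M$ be an $m\times q$ matrix with independent rows $x_i^\top$ satisfying $\|x_i\|_{\psi_2}\le\kappa$. For each unit vector $u$, independence gives $E\exp(\|Mu\|^2/\kappa^2)\le2^m$. The unit sphere has a $1/2$-net of at most $5^q$ points, and $\|M\|$ is at most twice the maximum of $\|Mu\|$ over this net (Vershynin, 2018, Corollary 4.2.13 and Lemma 4.4.1). By Markov's inequality, $P(\|M\|^2>4\kappa^2t)\le2^m5^qe^{-t}$. Applying this to $M$, and to each row with a union bound, we get

$$
\|M\|^2=O_p(m+q),\qquad \max_i\|x_i\|^2=O_p(q+\log m). \tag{A.1}
$$

In particular, $\|\mathbb X\|^2=O_p(n)$. We also have $E\|x_i\|^4\le q\sum_jEx_{ij}^4=O(q^2)$.

**Step 2. A lemma for both fits.** Let $(x_i,\eta_i,y_i)\in\mathbb R^q\times\mathbb R^k\times\{0,\dots,k\}$, $1\le i\le m$, be i.i.d. Suppose that $y_i$ has logits $\eta_i$, meaning that $P(y_i=j\mid x_i,\eta_i)\propto\exp(\eta_{ij})$ with $\eta_{i0}=0$. For $h\in\mathbb R^{q\times k}$, let $\ell(h)$ be the log-likelihood at the logits $\eta_i+h^\top x_i$, and let $H(h)=-\nabla^2\ell(h)$.

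**Lemma 1.** *Suppose that $\|x_i\|_{\psi_2}=O(1)$, $q^2/m\to0$ and $\lambda_{\min}\{EH(0)\}\ge cm$. Let $\widetilde\ell$ be a random smooth concave function with*

$$
D=\sup_{\|h\|_F\le1}\|\nabla\widetilde\ell(h)-\nabla\ell(h)\|_F=O_p(\sqrt{mq}).
$$

*Then, with probability tending to one, $\widetilde\ell$ attains its maximum and all its maximizers lie within a distance $\rho=O_p(\sqrt{q/m})$ of zero.*

*Proof.* The $i$th summand of $\nabla\ell(0)$ is centered and has Frobenius norm at most $2\|x_i\|$. The $i$th summand of $H(0)$ is the Kronecker product of a covariance matrix of trace at most one with $x_ix_i^\top$, so its Frobenius norm is at most $\|x_i\|^2$. By independence,

$$
E\|\nabla\ell(0)\|_F^2=O(mq),\qquad E\|H(0)-EH(0)\|_F^2=O(mq^2)=o(m^2).
$$

We may therefore work on the event $\lambda_{\min}\{H(0)\}\ge cm/2$.

Let $\pi_{ij}(h)$ denote the class probabilities at $h$. For a direction $u=(u_1,\dots,u_k)\in\mathbb R^{q\times k}$, with $u_0=0$, the curvature is a sum of variances:

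$$
\operatorname{vec}(u)^\top H(h)\operatorname{vec}(u)=\sum_{i=1}^m\min_{a\in\mathbb R}\sum_{j=0}^k\pi_{ij}(h)(u_j^\top x_i-a)^2.
$$

Put $R=1+\max_i\|x_i\|$ and let $\|h\|_F\le1/R$. No logit then moves by more than one, so $\pi_{ij}(h)\ge e^{-2}\pi_{ij}(0)$. The display gives $\lambda_{\min}\{H(h)\}\ge e^{-2}cm/2\ge cm/16$. By Taylor's theorem for $\ell$ and the definition of $D$,

$$
\widetilde\ell(h)-\widetilde\ell(0)\le\{\|\nabla\ell(0)\|_F+D\}\|h\|_F-cm\|h\|_F^2/32.
$$

The right side is negative when $\|h\|_F>\rho$, where $\rho=32\{\|\nabla\ell(0)\|_F+D\}/(cm)=O_p(\sqrt{q/m})$. By (A.1) and $q^2/m\to0$, we have $\rho<1/R$ with probability tending to one. On this event, $\widetilde\ell(h)<\widetilde\ell(0)$ for $\rho<\|h\|_F\le1/R$, and hence for all $\|h\|_F>\rho$ by concavity. $\square$

**Step 3. The two rates.** For the source fit, take $x_i=X_i^*$, $\eta_i=\mathbb B^\top X_i^*$ and $\widetilde\ell=\ell$. Since $p^2/N\to0$ by (A1), Lemma 1 gives $\|\widehat{\mathbb B}-\mathbb B\|_F=O_p(\sqrt{p/N})$. Put $\Delta=\widehat{\mathbb Z}-\mathbb Z$ and $\delta=\mathbb X(\widehat{\mathbb B}-\mathbb B)\gamma$. Then

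$$
\|\Delta\|+\|\delta\|\le(1+\|\gamma\|)\,\|\mathbb X\|\,\|\widehat{\mathbb B}-\mathbb B\|=O_p(\sqrt{np/N})=o_p(1). \tag{A.2}
$$

For the target fit, take $k=1$, $x_i=Z_i$, $\eta_i=X_i^\top\theta$ and $\widetilde\ell(h)=\mathcal L_n(\gamma+h)$. Here $EH(0)=nI(\gamma)$. Also, $c\|\mathbb B\|_F^2\le\operatorname{tr}I(\gamma)\le E\|Z_i\|^2=O(1)$, so $\|Z_i\|_{\psi_2}=O(1)$ and $\|\mathbb Z\|=O_p(\sqrt n)$. With $g$ acting entrywise,

$$
\nabla\widetilde\ell(h)=\widehat{\mathbb Z}^\top\{Y-g(\mathbb X\theta+\delta+\widehat{\mathbb Z}h)\},\qquad
\nabla\ell(h)=\mathbb Z^\top\{Y-g(\mathbb X\theta+\mathbb Zh)\}.
$$

Residuals are bounded by one and $|g'|\le1$. Hence $D\le\sqrt n\|\Delta\|+\|\mathbb Z\|(\|\delta\|+\|\Delta\|)=o_p(\sqrt n)$. Lemma 1 shows that $\widehat h=\widehat\gamma-\gamma$ is $O_p(n^{-1/2})$, which proves part (1).

**Step 4. The residuals.** We have $\widehat\varepsilon-\varepsilon=g(\mathbb X\theta)-g(\mathbb X\theta+\mathbb Z\widehat h+\delta+\Delta\widehat h)$. Let $\mathcal V$ be the column space of $\mathbb W\mathbb Z$, and set $v=-\mathbb W\mathbb Z\widehat h$. Then $\|v\|=O_p(1)$. Since $|g'|\le1$ and $|g''|\le1$, the remainder $r=\widehat\varepsilon-\varepsilon-v$ satisfies

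$$
\|r\|\le\|\delta+\Delta\widehat h\|+\|\widehat h\|^2\Big(\sum_{i=1}^n\|Z_i\|^4\Big)^{1/2}=o_p(1)+O_p(n^{-1/2}).
$$

This proves part (2). $\square$

*Remark.* If the two samples are independent, Theorem 2 needs no lower bound on $I(\gamma)$. After conditioning on the source data, it suffices to treat deterministic sequences $\widehat{\mathbb B}$ with $\|\widehat{\mathbb B}-\mathbb B\|=o(n^{-1/2})$. Let the columns of $U$ be an orthonormal basis for the column space of $\widehat{\mathbb B}$. The working logits are then exactly the vectors $\mathbb X\theta+\delta+\mathbb XUh$, and $\lambda_{\min}(U^\top\Sigma_\gamma U)\ge c$ by (A3). The target argument of Steps 3 and 4, with $\mathbb XU$ in place of both $\mathbb Z$ and $\widehat{\mathbb Z}$, again gives (2.1). (If $\widehat{\mathbb B}=0$, take $v=0$.) Appendix B then applies unchanged.

### Appendix B. Proof of Theorem 2

**Step 1. Two norm bounds.** By (A3), $\operatorname{tr}(\Sigma_\gamma^2)\ge c^2p$. Both $\mathbb X\mathbb X^\top$ and $\mathbb D_X$ have spectral norm at most $\|\mathbb X\|^2=O_p(n)$. By (A4), $Ea_{12}^4=O(n^{-4})$, so $E\|A\|_F^2\le n^2(Ea_{12}^4)^{1/2}=O(1)$. Therefore

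$$
\|A\|=O_p(p^{-1/2})=o_p(1),\qquad \|A\|_F=O_p(1). \tag{B.1}
$$

**Step 2. Removing the estimation error.** Any matrix $M$ determined by $\mathbb X$ satisfies $E(\|M\varepsilon\|^2\mid\mathbb X)\le\|M\|_F^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, so that $\|\Pi A\|_F\le\sqrt K\|A\|$. Taking $M=A$ and $M=\Pi A$ gives $\|A\varepsilon\|=O_p(1)$ and $\|\Pi A\varepsilon\|=o_p(1)$. By (2.1) and (2.2),

$$
|T_3-\varepsilon^\top A\varepsilon|\le2\|v\|\,\|\Pi A\varepsilon\|+2\|r\|\,\|A\varepsilon\|+\|A\|\,\|v+r\|^2=o_p(1). \tag{B.2}
$$

**Step 3. The variance.** For $u\in\mathbb R^n$, put $F(u)=\sqrt2\,\|\operatorname{diag}(u)A\operatorname{diag}(u)\|_F$. Then $F^2(u)=2\sum_{i\ne j}a_{ij}^2u_i^2u_j^2$, and $F^2(\widehat\varepsilon)$ is the trace ratio in Theorem 2.

Since $E\{\varepsilon_1^2\varepsilon_2^2(X_1^\top X_2)^2\}=\operatorname{tr}(\Sigma_\gamma^2)$, we have $EF^2(\varepsilon)=1-1/n$. Two summands of $F^2(\varepsilon)$ are independent unless they share an index, which happens for at most $4n^3$ ordered pairs of summands. Thus $\operatorname{var}\{F^2(\varepsilon)\}\le16n^3Ea_{12}^4\to0$, and $F^2(\varepsilon)\to1$ in $L^2$. Taking conditional expectations gives

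$$
s^2:=E\{F^2(\varepsilon)\mid\mathbb X\}=2\sum_{i\ne j}a_{ij}^2w_iw_j\xrightarrow{p}1. \tag{B.3}
$$

All residuals lie in $[-1,1]$, so changing the two diagonal factors in $F$ one at a time gives

$$
|F(\widehat\varepsilon)-F(\varepsilon)|\le2\sqrt2\,\|A\|\,\|\widehat\varepsilon-\varepsilon\|=o_p(1).
$$

Hence $F^2(\widehat\varepsilon)\to1$ in probability, which is the second assertion of the theorem.

**Step 4. Asymptotic normality.** Fix $t\in\mathbb R$, let $f(x)=e^{\mathrm itx}$, and condition on $\mathbb X$. Suppose that $\xi$ and $\xi'$ have the same first two moments and are independent of a pair $(\mu,L)$. A second order Taylor expansion about $\mu$ gives

$$
|Ef(\mu+L\xi)-Ef(\mu+L\xi')|\le|t|^3\,E|L|^3\,(E|\xi|^3+E|\xi'|^3)/6. \tag{B.4}
$$

We use (B.4) in two rounds of replacements. Below, $G_1,\dots,G_n$ are i.i.d. $N(0,1)$ variables independent of the data, and $C$ denotes absolute constants.

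First, replace $\varepsilon_i$ by $w_i^{1/2}G_i$ in $\varepsilon^\top A\varepsilon$, one index at a time. Because $a_{ii}=0$, the form is affine in its $i$th variable, with slope $L=2\sum_{j\ne i}a_{ij}\zeta_j$. Here each $\zeta_j$ is either $\varepsilon_j$ or $w_j^{1/2}G_j$. The $\zeta_j$ are independent and centered, with $E\zeta_j^2\le1$ and $E\zeta_j^4\le3$. So $EL^4\le48b_i^4$, where $b_i\le\|A\|$ is the length of the $i$th row of $A$. By (B.4), the total change in the expectation of $f$ is at most

$$
C|t|^3\sum_ib_i^3\le C|t|^3\|A\|\,\|A\|_F^2.
$$

Second, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbb W^{1/2}A\mathbb W^{1/2}$. They satisfy $\sum_i\lambda_i=0$ and $2\sum_i\lambda_i^2=s^2$. By rotational invariance, the Gaussian form just obtained has the law of $\sum_i\lambda_i(G_i^2-1)$. Replace $G_i^2-1$ by $\sqrt2\,G_i$, one index at a time. By (B.4) with $L=\lambda_i$, the total change is at most

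$$
C|t|^3\sum_i|\lambda_i|^3\le C|t|^3\|A\|\,\|A\|_F^2.
$$

The resulting sum is exactly $N(0,s^2)$.

The two rounds and (B.1) give

$$
\Big|E\big(e^{\mathrm it\,\varepsilon^\top A\varepsilon}\mid\mathbb X\big)-e^{-t^2s^2/2}\Big|\le C|t|^3\|A\|\,\|A\|_F^2=o_p(1).
$$

By (B.3) and bounded convergence, $Ee^{\mathrm it\,\varepsilon^\top A\varepsilon}\to e^{-t^2/2}$. Thus $\varepsilon^\top A\varepsilon\xrightarrow{d}N(0,1)$, and (B.2) gives $T_3\xrightarrow{d}N(0,1)$. Finally, $T_4=T_3/F(\widehat\varepsilon)\xrightarrow{d}N(0,1)$ by Step 3 and Slutsky's theorem. $\square$
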